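# Sharing Omniscience: Teams of Learners with Private Oracles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

No machine can infer every recursive function from its graph, and neither can a finite team of machines [Gol67, Smi82]. An oracle that lets a machine do so is called *omniscient*. Adleman and Blum [AB91] showed that the omniscient oracles for $EX$-learning are the high ones. Fortnow et al. [FGJ+94], who picture the oracle as a fellow student whom the learner may consult, found a low oracle that is omniscient for $BC$-learning. They also proved that a team of $EX$-learners needs as strong an oracle as a single learner does, and conjectured the same for $BC$. Kummer and Stephan [KS96] proved this for r.e. oracles.

In these results the whole team consults the same student. We ask what happens when each member has a student of its own. *Can a team infer all recursive functions although none of its oracles is omniscient?* To our knowledge this question has not been considered before.

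The answer is yes. There is an infinite sequence of oracles, none of them even $BC$-omniscient, such that one fixed machine $EX$-identifies each recursive function with all but at most one of the oracles. More generally, the coalitions that can infer everything may be prescribed arbitrarily, provided that enlarging a successful coalition keeps it successful.

It is essential that the oracles differ: we prove the conjecture of [FGJ+94] on $BC$-teams with a common oracle. We also show that the *jumps* of the oracles of a successful $EX$-team must together compute $\emptyset''$. This strengthens the Adleman–Blum theorem and its team version.

## 2 Definitions and Notation

### 2.1 Standard Definitions

**Notation 2.1** The symbols $\varphi_e$, $W_e$, $\varphi_{e,s}$, $W_{e,s}$, $K$ and $A'$ are as in [Soa87]. Total functions may serve as oracles. $A$ is *high* if $\emptyset''\le_T A'$ and *low* if $A'\le_T K$. $A$ is *DNR* if it computes a total $g$ with $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)\downarrow$. For a finite set $J$ we write $A_J$ for $\bigoplus_{i\in J}A_i$.

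**Notation 2.2** $f\upharpoonright t$ is the string $f(0)\cdots f(t-1)$. Elements of $2^\omega$ are called *points*. $REC$ is the set of recursive functions, $REC_{0,1}$ is the set of recursive points, and $FS$ is the set of points with finitely many 1's.

**Definition 2.3** A $\Pi^0_1$ *class* is the set of points having no prefix in some given r.e. set of strings. An index for that r.e. set is an *index* for the class. An *embedding* is a one-one total recursive operator from $2^\omega$ to $2^\omega$. Neither notion involves an oracle.

The $\Pi^0_1$ classes are effectively closed under finite intersections and under preimages by total recursive operators. By compactness they are effectively closed under projection, and emptiness is an r.e. property of the index.

### 2.2 Definitions from Inductive Inference

**Definition 2.4** An *$A$-learner* is a total $A$-recursive map $M:\mathbb N^*\to\mathbb N$. It *$BC$-identifies* $f$ if $M(f\upharpoonright t)$ is an index for $f$ for almost all $t$. It *$EX$-identifies* $f$ if, in addition, these guesses converge. For $S\subseteq REC$ we write $S\in EX[A]$ if some $A$-learner $EX$-identifies every member of $S$, and likewise for $BC[A]$. The guesses are ordinary programs and have no access to $A$.

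**Definition 2.5** $S\in EX[A_1|\cdots|A_n]$ if $S=S_1\cup\cdots\cup S_n$ with $S_i\in EX[A_i]$ for each $i$. The same notation is used for $BC$ and for other notions of inference. The team is *omniscient* if this holds for $S=REC$.

Thus $EX[A|\cdots|A]$, with $n$ copies of $A$, is the class $[1,n]EX[A]$ of [FGJ+94]. The class $[a,n]EX[A]$ requires that at least $a\ge1$ of the $n$ learners succeed on each function.

**Lemma 2.6** *Let $\Theta$ be an embedding, and put $\hat f=0^{f(0)}10^{f(1)}1\cdots$. Every $A$-learner $M$ can be converted, uniformly in $A$, into an $A$-learner that $EX$-identifies ($BC$-identifies) $f$ whenever $M$ $EX$-identifies ($BC$-identifies) $\Theta(\hat f)$.*

**Proof:** By compactness $x$ is uniformly recursive in $\Theta(x)$. So there is a recursive $u$ that takes every index for $\Theta(\hat f)$ to an index for $f$. On input $f\upharpoonright t$, compute the initial segment of $\Theta(\hat f)$ that can be obtained from it in $t$ steps, apply $M$, and then apply $u$. ∎

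In particular, to show that a team is omniscient it suffices to consider $REC_{0,1}$.

## 3 Technical Summary

1) Can omniscience be shared? (Section 4)

   a) There are $A,B$ with $REC\in EX[A|B]$, $REC\notin BC[A]$ and $REC\notin BC[B]$.

   b) Any upward closed family of nonempty finite sets is the family of omniscient coalitions for some sequence of oracles. The other coalitions fail even if they pool their oracles. (This also uses item 2.)

2) Can a team with one oracle do more than one machine? (Section 5)

   No: $REC\in[a,n]BC[A]$ iff $REC\in BC[A]$. This is Conjecture *i* of [FGJ+94, Section 7].

3) Which oracles cannot share? (Section 6)

   a) If $REC\in EX[A_1|\cdots|A_n]$ then $\emptyset''\le_T A_1'\oplus\cdots\oplus A_n'$.

   b) A member whose oracle is neither high nor DNR can be dropped from an omniscient team. This follows quickly from a theorem of Rupprecht.

4) Other notions of inference. (Section 7)

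   Item 1 remains true for $EX^m$, $EX^*$ and $BC^m$. Sharing is impossible if the learners make only finitely many queries, or guess only total programs.

## 4 Can Omniscience be Shared?

**Theorem 4.1** *Let $\mathcal J$ be a nonempty family of finite subsets of $\mathbb N$ that is closed under subsets. There are oracles $A_0,A_1,\ldots$ and an oracle machine $M$, total on each $A_i$, such that the following hold.*

*i. For every $f\in REC$, the set $\{i: M^{A_i}\text{ does not }EX\text{-identify }f\}$ belongs to $\mathcal J$.*

*ii. For every $J\in\mathcal J$, $REC\notin BC[A_J]$.*

Letting $\mathcal J$ consist of the sets with at most one element answers the question of the introduction.

**Corollary 4.2** *There are oracles $A_0,A_1,\ldots$ such that $REC\notin BC[A_i]$ for all $i$, while $REC\in EX[A_i|A_j]$ for all $i\neq j$.*

Each $A_i$ will be a function from $\{0,1\}^*$ to $\mathbb N$. The value $e+1$ advises the learner to guess $e$, and the value 0 gives no advice. At each step of the construction finitely many points are *protected*, meaning that no further advice may be placed along them. To defeat a coalition $J$ we must protect certain points without advising the members of $J$ about them. Whenever we do so, we give correct advice to everyone else.

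The conditions below resemble those of eventually different forcing. The use of compactness follows Miller's proof that this forcing adds no dominating real [Mil81]. A related use of closure under finite unions appears in [GMN21].

### 4.1 Tables and Conditions

**Definition 4.3** Let $J\subseteq\mathbb N$. A *$J$-table of height $\ell$* is a map $p:J\times\{0,1\}^{<\ell}\to\mathbb N$, with $\ell$ regarded as part of the table. If $P$ is an $\mathbb N$-table then $P_J$ is its restriction to $J$.

Let $p,q$ be $J$-tables and let $F$ be a finite set of points. We write $p\sqsubseteq_F q$ if $q$ extends $p$, and $q(i,\tau)=0$ whenever $(i,\tau)\in dom(q)-dom(p)$ and $\tau$ is a prefix of a member of $F$. In this notation a tuple of points stands for the set of its coordinates.

The next fact is immediate from the definition.

**Fact 4.4**

*i. $\sqsubseteq_F$ is reflexive and transitive. If $F\subseteq F'$ and $p\sqsubseteq_{F'}q$ then $p\sqsubseteq_Fq$.*

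*ii. If $q$ has height $\ell$, then whether $p\sqsubseteq_Lq$ holds depends only on the first $\ell$ bits of the coordinates of $L$. Hence if $L_v\to L$ in $(2^\omega)^k$ and $p\sqsubseteq_Lq$, then $p\sqsubseteq_{L_v}q$ for almost all $v$.*

**Definition 4.5** An $\mathbb N$-table $P$ *informs $i$ about* a point $y$ if $P(i,\tau)$ is defined and nonzero for some prefix $\tau$ of $y$, and for the longest such $\tau$ the number $P(i,\tau)-1$ is an index for $y$.

A *condition* is a pair $(P,F)$, where $P$ is an $\mathbb N$-table and $F$ is a finite set of points, such that for every recursive $y\in F$
$$\{i: P\text{ does not inform }i\text{ about }y\}\in\mathcal J .$$
The points in $F$ need not be recursive. A condition $(Q,F')$ *extends* $(P,F)$ if $P\sqsubseteq_FQ$ and $F\subseteq F'$.

Extension is transitive by Fact 4.4.*i*.

**Lemma 4.6** *Let $(P,F)$ be a condition and let $J\in\mathcal J$.*

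*i. If $q$ is a $J$-table with $P_J\sqsubseteq_Fq$, then $(P,F)$ has an extension $(Q,F)$ with $Q_J=q$.*

*ii. If $L$ is a finite set of points, then $(P,F)$ has an extension $(P',F\cup L)$ of greater height, all of whose extensions $(Q,F')$ satisfy $P_J\sqsubseteq_LQ_J$.*

**Proof:** Note first that if $P\sqsubseteq_FQ$ and $y\in F$, then $P$ and $Q$ inform the same $i$ about $y$.

*i)* Let $Q$ extend both $P$ and $q$, with all other entries 0.

*ii)* Choose $m$, at least the height of $P$, such that distinct members of $F\cup L$ have distinct prefixes of length $m$. For each recursive $y\in L-F$ choose an index $e_y$. Extend $P$ to a table $P'$ of height $m+1$ by setting
$$P'(i,y\upharpoonright m)=e_y+1\qquad(i\notin J,\ y\in L-F\text{ recursive})$$
and making all other new entries 0. Then $P\sqsubseteq_FP'$. Also $P'$ informs every $i\notin J$ about every recursive $y\in L-F$. Since $\mathcal J$ is closed under subsets, $(P',F\cup L)$ is a condition.

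All new entries of $P'_J$ are 0. So every extension $(Q,F')$ of this condition satisfies $P_J\sqsubseteq_LP'_J\sqsubseteq_LQ_J$. ∎

We call the operation in part *ii* *protecting $L$ for $J$*.

### 4.2 Defeating One Machine

Throughout this subsection fix $J\in\mathcal J$ and an oracle machine $\Psi$ whose queries are elements of $J\times\{0,1\}^*$. Since $J$ is finite, $J$-tables are finite objects.

**Definition 4.7** A $J$-table $q$ *bets on* a binary string $\tau$ if $\Psi^q(\tau)$ halts, with all queries in $dom(q)$, and its output $e$ satisfies $\varphi_e(|\tau|)\downarrow=0$.

The string $\tau$ is *$k$-silent over* a $J$-table $p$ if there is an $L\in(2^\omega)^k$ such that no $q$ with $p\sqsubseteq_Lq$ bets on $\tau$.

**Lemma 4.8** *The relation "$\tau$ is not $k$-silent over $p$" is r.e.*

**Proof:** The relation says that the sets $\{L:p\sqsubseteq_Lq\}$, where $q$ ranges over the tables that bet on $\tau$, cover $(2^\omega)^k$. Betting is r.e., and these sets are clopen and computable from $p,q,k$. By compactness, if they cover the space then finitely many of them do. ∎

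**Definition 4.9** A condition $(Q,F)$ *spoils* a point $f$ *at* $u$ if one of the following holds.

a) $f(u)=1$ and $Q_J$ bets on $f\upharpoonright u$.

b) $f(u)=0$ and there is no extension $(R,F')$ of $(Q,F)$ such that $R_J$ bets on $f\upharpoonright u$.

**Lemma 4.10** *For every condition $(P,F)$ there are an extension $C$ and an $f\in REC_{0,1}$ with the following property. For every $t$, every extension of $C$ has an extension that spoils $f$ at some $u\ge t$.*

**Proof:** There are two cases.

*Case 1:* There are a $J$-table $p$ with $P_J\sqsubseteq_Fp$, a number $k$, and a binary string $\sigma$, such that $\sigma0^v$ is $k$-silent over $p$ for infinitely many $v$.

For each such $v$ choose a witness $L_v\in(2^\omega)^k$. By compactness there is an infinite set $V$ of these $v$ along which $L_v$ converges to some $L$. Use Lemma 4.6.*i* to make the $J$-table equal to $p$, and then protect $L$ for $J$. Let $C$ be the resulting condition, and let $f=\sigma0^\omega$.

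Let $(Q,F')$ extend $C$ and let $t$ be given. We have $p\sqsubseteq_LQ_J$. By Fact 4.4.*ii* there is a $v\in V$ with $v\ge t$ and $p\sqsubseteq_{L_v}Q_J$. Starting from $(Q,F')$, protect $L_v$ for $J$, and call the result $D$. Every extension $(R,F'')$ of $D$ satisfies
$$p\sqsubseteq_{L_v}Q_J\sqsubseteq_{L_v}R_J .$$
By the choice of $L_v$, $R_J$ does not bet on $\sigma0^v$. Hence $D$ spoils $f$ at $|\sigma|+v$.

*Case 2:* Otherwise.

We build $f$ by placing 1's where bets can be forced. The construction must be recursive, so it cannot refer to $F$. It uses a substitute for $F$ at each stage, and afterwards we protect a limit of the substitutes.

Let $d=|F|$, and let $p^0,p^1,\ldots$ be an effective list of the $J$-tables that extend $P_J$.

CONSTRUCTION

Let $\sigma_0$ be the empty string. Given $\sigma_j$, search for $v\in\mathbb N$ and $L_j\in FS^d$ such that for all $a\le j$
$$P_J\sqsubseteq_{L_j}p^a\ \Longrightarrow\ \sigma_j0^v\text{ is not }j\text{-silent over }p^a. \tag{1}$$
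Put $\tau_j=\sigma_j0^v$ and $\sigma_{j+1}=\tau_j1$.

END OF CONSTRUCTION

The search is effective by Lemma 4.8. To see that it ends, take an $L_j$ whose coordinates agree with the members of $F$ up to the largest height of $p^0,\ldots,p^j$. The hypothesis of (1) then says $P_J\sqsubseteq_Fp^a$. Since Case 1 fails, the conclusion holds for each such $p^a$ and almost all $v$. So $f=\bigcup_j\sigma_j$ is a recursive point.

Let $L$ be the limit of a convergent subsequence of $(L_j)$. Obtain $C$ from $(P,F)$ by protecting $L$ for $J$.

Let $(Q,F')$ extend $C$ and let $t$ be given. Then $Q_J=p^a$ for some $a$, and $P_J\sqsubseteq_LQ_J$. By Fact 4.4.*ii* there is a $j\ge\max\{a,t,|F'|\}$ with $P_J\sqsubseteq_{L_j}Q_J$. By (1), $\tau_j$ is not $j$-silent over $Q_J$.

Apply this to a $j$-tuple that includes all members of $F'$. We get a $q$ with $Q_J\sqsubseteq_{F'}q$ that bets on $\tau_j$. By Lemma 4.6.*i*, $(Q,F')$ has an extension whose $J$-table is $q$. That extension spoils $f$ at $|\tau_j|\ge j\ge t$. ∎

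### 4.3 The Oracles

**Proof:** (of Theorem 4.1.)

Start with the table of height 0 and $F=\emptyset$. Build a sequence of conditions, each extending the previous one, by carrying out the following tasks.

1) For each $y\in REC_{0,1}$, protect $\{y\}$ for $\emptyset$.

2) For each $J\in\mathcal J$ and each $\Psi$, apply Lemma 4.10 to the current condition. Pass to $C$, and call the resulting point $f_{J,\Psi}$.

3) For each $J$, $\Psi$ and $t$, pass to an extension that spoils $f_{J,\Psi}$ at some $u\ge t$.

There are countably many tasks. Order them so that each task of type 3 comes after the corresponding task of type 2; it can then be carried out, by Lemma 4.10. The tasks of type 1 make the heights unbounded. Let $A_i(\tau)$ be the value at $(i,\tau)$ of the union of the tables.

*i)* On a binary input $\tau$, let $M_0^A$ output $e$, where $e+1$ is the last nonzero value of $A$ on the prefixes of $\tau$. If there is no such value, or $\tau$ is not binary, let it output 0.

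Given $y\in REC_{0,1}$, take a condition $(P,F)$ in the sequence with $y\in F$. All later entries along $y$ are 0. So $M_0^{A_i}$ $EX$-identifies $y$ whenever $P$ informs $i$ about $y$, and the set of $i$ for which it fails is in $\mathcal J$. Lemma 2.6, with $\Theta$ the identity, converts $M_0$ into the required $M$.

*ii)* Every $A_J$-learner has the form $\Psi^{A_J}$. Let $f=f_{J,\Psi}$. Suppose a condition in the sequence spoils $f$ at $u$, and let $e=\Psi^{A_J}(f\upharpoonright u)$.

If $f(u)=1$ then $\varphi_e(u)=0$. If $f(u)=0$ then we cannot have $\varphi_e(u)\downarrow=0$, since the $J$-tables of all sufficiently late conditions would then bet on $f\upharpoonright u$. In both cases $\varphi_e\ne f$. This happens for infinitely many $u$, so the learner does not $BC$-identify $f$. ∎

**Note 4.11** In Corollary 4.2 each recursive function is missed by at most one learner. No uncountable family of non-omniscient oracles has this property, because every learner misses some function and $REC$ is countable.

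## 5 Can a Team with One Oracle Do More than One Machine?

For $EX$, a team with common oracle $A$ is omniscient only if $A$ is [FGJ+94, Corollary 6.21]. That proof goes through highness, which is not available for $BC$. We convert the team into a single learner directly.

**Theorem 5.1** *For every $A$ and all $1\le a\le n$, $REC\in[a,n]BC[A]$ iff $REC\in BC[A]$.*

As in the proof of [FGJ+94, Theorem 6.19], we count the members whose guesses are eventually not contradicted. The connection between learning and isolated branches of trees is studied in [MS04]. The additional device here is an auxiliary coordinate, which ranges over a perfect set when a given program computes a point and over a finite set when it does not.

**Proof:** One direction is trivial. For the other, let $M_1,\ldots,M_n$ be $A$-learners such that every recursive point is $BC$-identified by at least one of them. By Lemma 2.6 it suffices to show $REC_{0,1}\in BC[A]$.

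Say that $\varphi_e$ *contradicts* $z$ if $\varphi_e(u)\downarrow\ne z(u)$ for some $u$. Define
$$C(k,m,s)=\{z\in2^\omega:\ \varphi_{M_k(z\upharpoonright t)}\text{ does not contradict }z\text{ for any }t\text{ with }m\le t\le s\},$$
$$D(z)=\{k:(\exists m)(\forall s)[z\in C(k,m,s)]\}.$$
The definition of $C(k,m,s)$ involves only finitely many values of $M_k$. So it is a $\Pi^0_1$ class, and $A$ computes an index for it. It shrinks as $s$ increases and grows as $m$ increases. If $M_k$ $BC$-identifies $z$ then $k\in D(z)$.

For an embedding $\Theta$ let
$$r(\Theta)=\max\{|D(\Theta(w))|:w\in REC_{0,1}\}.$$
Fix a $\Theta$ for which $r=r(\Theta)$ is least. A composition of embeddings is an embedding, so we have the following.

$(*)$ The range of every embedding contains a recursive $w$ with $|D(\Theta(w))|=r$.

Let $\psi_{e,s}$ be the longest binary string of length at most $s$ that is an initial segment of $\varphi_{e,s}$. Define the $\Pi^0_1$ classes
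$$X_e=\{x:(\forall s)[\psi_{e,s}\preceq x]\},\qquad Y_e=\{y:(\forall s)[\psi_{e,s+1}=\psi_{e,s}\Rightarrow y(s)=0]\}.$$
If $\varphi_e\in REC_{0,1}$, then $X_e=\{\varphi_e\}$ and the members of $Y_e$ vary freely on an infinite recursive set of positions. Otherwise $Y_e$ is a finite subset of $FS$.

Let $c$ range over the codes of triples $(e,I,m)$ with $I\subseteq\{1,\ldots,n\}$ and $|I|=r$. Put
$$H(c,s)=\{x\in X_e:(\exists y\in Y_e)(\forall k\in I)[\Theta(x\oplus y)\in C(k,m,s)]\}.$$
These are $\Pi^0_1$ classes that shrink as $s$ increases, and $A$ computes indices for them. Let $H(c)=\bigcap_sH(c,s)$.

**Claim 1** Every $f\in REC_{0,1}$ belongs to some $H(c)$.

Let $\varphi_e=f$. The set $\{f\oplus y:y\in Y_e\}$ is the range of an embedding. By $(*)$ there is a $y\in Y_e$ such that $I=D(\Theta(f\oplus y))$ has $r$ elements. Take $c=(e,I,m)$ with $m$ large enough to serve for every $k\in I$.

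**Claim 2** If $f\in H(c)$ is recursive, then for almost all $s$, $f$ is the only member of $H(c,s)$ that extends $f\upharpoonright s$.

Let $c=(e,I,m)$. If $\varphi_e\in REC_{0,1}$ then $X_e$ is a singleton and we are done. So assume $Y_e$ is a finite subset of $FS$. It suffices to show, for each $y\in Y_e$, that for large $s$ no $x\neq f$ extending $f\upharpoonright s$ satisfies
$$\Theta(x\oplus y)\in\bigcap_{k\in I}C(k,m,s).$$
Put $z=\Theta(f\oplus y)$.

Suppose $z\notin C(k,m,s)$ for some $k\in I$ and some $s$. This class is closed and $\Theta$ is continuous. So $\Theta(x\oplus y)\notin C(k,m,s)$ for all $x$ close enough to $f$.

Otherwise $I\subseteq D(z)$. Since $f\oplus y$ is recursive, $|D(z)|\le r$, and hence $I=D(z)$. Some $M_k$ $BC$-identifies $z$, and this $k$ must lie in $I$. Choose $t\ge m$ with $\varphi_{M_k(z\upharpoonright t)}=z$. Then $z$ is the only member of $C(k,m,t)$ extending $z\upharpoonright t$. If $x\ne f$ is close enough to $f$, then $\Theta(x\oplus y)$ extends $z\upharpoonright t$ and differs from $z$, so it is not in $C(k,m,t)$. This proves Claim 2.

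INFERENCE-ALGORITHM

On a binary input $\sigma$ of length $s$, do the following with oracle $A$. (On other inputs, output 0.)

1) Call $c$ *refuted* if, for some $s'\le s$, a prefix of $\sigma$ appears within $s$ steps in the enumeration of the strings excluded from $H(c,s')$. Find the least $c\le s$ that is not refuted. If there is none, output 0.

2) Compute an index for $H(c,s)$ and build it into the following program, which is the output. On input $u$, search for $b\in\{0,1\}$ such that
$$\{x\in H(c,s):\sigma\preceq x\text{ and }x(u)\ne b\}=\emptyset,$$
and return $b$.

END OF INFERENCE-ALGORITHM

The program in step 2 needs no oracle. Let $f\in REC_{0,1}$, and by Claim 1 let $c$ be least with $f\in H(c)$. On input $f\upharpoonright s$ this $c$ is never refuted, and for large $s$ all smaller codes are refuted. By Claim 2 the output is then an index for $f$ for almost all $s$. ∎

We can now say exactly which patterns of omniscient coalitions occur.

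**Corollary 5.2** *Let $\mathcal F$ be a family of nonempty finite subsets of $\mathbb N$. The following are equivalent.*

*i. $\mathcal F$ is closed under finite supersets.*

*ii. There are oracles $A_0,A_1,\ldots$ such that for every nonempty $I=\{i_1,\ldots,i_n\}$*
$$I\in\mathcal F\iff REC\in EX[A_{i_1}|\cdots|A_{i_n}]\iff REC\in BC[A_{i_1}|\cdots|A_{i_n}]\iff REC\in BC[A_I].$$

**Proof:** Clearly *ii* implies *i*. Assume *i*, and apply Theorem 4.1 to the family $\mathcal J$ of finite sets that are not in $\mathcal F$.

If $I\in\mathcal F$ then $I$ is not contained in any member of $\mathcal J$, so the $EX$-team is omniscient. If the $EX$-team is omniscient then so is the $BC$-team. If the $BC$-team is omniscient then $REC\in[1,n]BC[A_I]$, so $REC\in BC[A_I]$ by Theorem 5.1. Finally, $REC\in BC[A_I]$ implies $I\notin\mathcal J$. ∎

## 6 Which Oracles Cannot Share?

### 6.1 The Jumps Must Compute $\emptyset''$

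If $REC\in EX[A_1|\cdots|A_n]$, then pooling the oracles and applying [FGJ+94, Theorem 6.19] gives $\emptyset''\le_T(A_1\oplus\cdots\oplus A_n)'$. This does not exclude a team of low oracles, since $K$ is the join of two low sets. We show that the jump can be taken before the join.

**Theorem 6.1** *If $REC\in EX[A_1|\cdots|A_n]$ then $\emptyset''\le_TA_1'\oplus\cdots\oplus A_n'$.*

The proof rests on one lemma. For $Z=K$ the lemma is close to the classical fact that $REC$ cannot be standardized in the limit (see [FKW84]).

**Lemma 6.2** *Suppose $K\le_TZ$ and $\emptyset''\not\le_TZ$. Let $REC=\bigcup_b\mathcal C_b$. Assume there is a $Z$-r.e. relation $R$ such that, whenever $\varphi_e$ is total, $R(e,b)$ holds iff $\varphi_e\in\mathcal C_b$. Then some $\mathcal C_b$ contains an $h\in FS$ that has no index $\le b$.*

**Proof:** Let $INF=\{x:W_x\text{ is infinite}\}$. Its complement is r.e. in $K$, and $INF\equiv_T\emptyset''$. So $INF$ is not r.e. in $Z$. We use this twice, in the following form.

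$(**)$ Every $Z$-r.e. superset of $INF$ contains an index of a finite set.

For $x,y\in\mathbb N$ we define a partial recursive function $\theta_{x,y}=\bigcup_s\sigma_s$, uniformly in $x$ and $y$.

CONSTRUCTION

Let $\sigma_0$ be empty. At stage $s$ take the first step that applies.

a) If some uncancelled $i<|W_{x,s}|$ has $\varphi_{i,s}(|\sigma_s|)\downarrow$, cancel the least such $i$. Obtain $\sigma_{s+1}$ by appending the least bit different from $\varphi_i(|\sigma_s|)$.

b) If $W_{y,s+1}\ne W_{y,s}$, let $\sigma_{s+1}=\sigma_s0$.

c) Let $\sigma_{s+1}=\sigma_s$.

END OF CONSTRUCTION

If $W_x$ is finite then step a) is taken finitely often. In that case $K$ can find a stage $s$ from which it is never taken, and hence an index for $h_{x,y}=\sigma_s0^\omega\in FS$. We need two observations.

- If $W_y$ is infinite then $\theta_{x,y}$ is total. If also $W_x$ is finite, then $\theta_{x,y}=h_{x,y}$.
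- If $W_x$ and $W_y$ are both finite then $h_{x,y}$ has no index $i<|W_x|$. Indeed, $\sigma_s$ reaches a final value $\sigma$. If $i$ is cancelled then $\varphi_i$ disagrees with $\sigma$, and if not then $\varphi_i(|\sigma|)\uparrow$.

The set
$$U=\{y:(\exists x,b)[W_x\text{ is finite, }b<|W_x|\text{, and }h_{x,y}\in\mathcal C_b]\}$$
is r.e. in $Z$. We show that $INF\subseteq U$.

Fix $y\in INF$. Every $\theta_{x,y}$ is total, so using $R$ we can $Z$-recursively find $b(x)$ with $\theta_{x,y}\in\mathcal C_{b(x)}$. The set $\{x:|W_x|>b(x)\}$ is a $Z$-r.e. superset of $INF$. By $(**)$ it contains an $x$ with $W_x$ finite. Then $h_{x,y}=\theta_{x,y}\in\mathcal C_{b(x)}$, so $y\in U$.

By $(**)$ again, $U$ contains a $y$ with $W_y$ finite. Let $x,b$ witness $y\in U$. By the second observation, $h=h_{x,y}$ is as required. ∎

**Proof:** (of Theorem 6.1.)

Let $M_1,\ldots,M_n$ be the team, where $M_k$ is an $A_k$-learner. Let $Z=A_1'\oplus\cdots\oplus A_n'$ and suppose $\emptyset''\not\le_TZ$. Write $\langle g_1,\ldots,g_n\rangle$ for the function that interleaves $g_1,\ldots,g_n$. We prove the following by induction on $r\le n$.

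$(I_r)$ For all $g_{r+1},\ldots,g_n\in REC$ there are $h_1,\ldots,h_r\in FS$ such that at least $r$ learners converge to incorrect indices on $\langle h_1,\ldots,h_r,g_{r+1},\ldots,g_n\rangle$.

$(I_0)$ is trivial, and $(I_n)$ contradicts the omniscience of the team.

Assume $(I_r)$ with $r<n$, and fix $g_{r+2},\ldots,g_n\in REC$. Let $\pi$ be a recursive function such that $\varphi_{\pi(i)}$ is the $(r+1)$st component of $\varphi_i$. Put $g\in REC$ into $\mathcal C_b$ if there are $h_1,\ldots,h_r\in FS$ such that at least $r+1$ learners converge on
$$\langle h_1,\ldots,h_r,g,g_{r+2},\ldots,g_n\rangle,$$
each to some index $i$ with $\pi(i)\le b$.

Every $g\in REC$ is in some $\mathcal C_b$. Indeed, $(I_r)$ provides $r$ learners that converge incorrectly, and some further learner converges correctly.

If $\varphi_d$ is total, then $M_k$ converges to $i$ on $\varphi_d$ iff
$$(\exists t)(\forall\tau)[(|\tau|\ge t\text{ and }\tau\preceq\varphi_d)\Rightarrow M_k(\tau)=i].$$
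This relation is $\Sigma^0_2$ in $A_k$, hence r.e. in $Z$. Since $FS$ can be listed effectively, we obtain a relation $R$ as in Lemma 6.2.

The lemma gives $b$ and $h_{r+1}\in FS\cap\mathcal C_b$ with no index $\le b$. Take $h_1,\ldots,h_r$ and $r+1$ learners witnessing $h_{r+1}\in\mathcal C_b$. If the limit $i$ of one of these learners were correct, then $\pi(i)\le b$ would be an index for $h_{r+1}$. So all $r+1$ limits are incorrect, which proves $(I_{r+1})$. ∎

**Corollary 6.3** *No $EX$-team with low oracles is omniscient. If $B'\le_TA'$, in particular if $B$ is low, then $REC\in EX[A|B]$ iff $A$ is high.*

### 6.2 Members That Can be Dropped

The next result combines a theorem of Rupprecht [Rup10, Corollary VI.12] (see also [BBNN15, Theorem 4.2]) with [KMS11, Theorem 5.1].

**Theorem 6.4 ([Rup10, KMS11])** *$A$ is high or DNR iff there is a sequence of dense open subsets of $2^\omega$, uniformly r.e. in $A$, whose intersection contains no recursive point.*

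**Lemma 6.5** *If $A$ is neither high nor DNR and $S\in BC[A]$, then the range of some embedding is disjoint from $S$.*

**Proof:** Let $M$ be an $A$-learner for $S$. Say that $M$ *errs on $x$ at $u$* if $\varphi_{M(x\upharpoonright u)}(u)\downarrow\ne x(u)$. If there is a binary $\sigma$ such that $\varphi_{M(\tau)}(|\tau|)\uparrow$ for all binary $\tau\succeq\sigma$, then the embedding $x\mapsto\sigma x$ works.

Otherwise $A$ can extend any binary string so as to produce a new error. Treating the strings of length $m$ one after another, $A$ computes a binary string $w_m$ such that, for every $\sigma\in\{0,1\}^m$, $M$ errs on $\sigma w_m$ at some $u\ge m$.

Let $G_t$ be the set of $z\in\{0,1,2,3\}^\omega$ in which, for some $m\ge t$, the block $w_m2$ occurs starting at position $m$. These sets are dense, open, and uniformly r.e. in $A$. Coding symbols by pairs of bits, we get from Theorem 6.4 a recursive $z\in\bigcap_tG_t$.

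Let $\Theta(x)$ result from $z$ by replacing the occurrences of 2 and 3 with the successive bits of $x$. Then $\Theta$ is an embedding, and $M$ errs infinitely often on every $\Theta(x)$. ∎

**Theorem 6.6** *Suppose $A_1$ is neither high nor DNR and $REC\in EX[A_1|\cdots|A_n]$. Then $n\ge2$ and $REC\in EX[A_2|\cdots|A_n]$. The same holds for $BC$.*

**Proof:** By Lemma 6.5 there is an embedding $\Theta$ such that the first member identifies no $\Theta(\hat f)$. So for every $f\in REC$ another member identifies $\Theta(\hat f)$. Apply Lemma 2.6 to the other members. ∎

By repeated application, every omniscient team has a member whose oracle is high or DNR.

**Corollary 6.7** *Suppose each $A_i$ is $k$-r.e. for some $k$. Then $REC\in EX[A_1|\cdots|A_n]$ iff $REC\in BC[A_1|\cdots|A_n]$ iff some $A_i$ is high.*

**Proof:** A $k$-r.e. set that is DNR computes $K$ [JLSS89], and so is high. Now use Theorem 6.6 and [AB91]. ∎

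When the oracles are all equal, this gives Conjectures *iv* and *v* of [FGJ+94, Section 7].

## 7 Other Notions of Inference

We recall some variants from [FGJ+94]. In $EX^m$ and $BC^m$ a guess counts as correct if it differs from the target at no more than $m$ arguments. In $EX^*$ the final guess may differ at finitely many. $PEX$ is $EX$ with all guesses total. Writing $A*$ in place of $A$ means that only finitely many queries are made during the inference of each function in the class.

Let $\tilde f(\langle x,y\rangle)=f(x)$ and $\tilde S=\{\tilde f:f\in S\}$.

**Fact 7.1 ([FGJ+94], Fact 6.28, Lemmas 5.6 and 6.39, Theorem 6.41)**

*i. If $\tilde S$ is in $EX^*[A]$ or $BC^m[A]$ then $S\in BC[A]$. The same holds with $A*$ in place of $A$.*

*ii. For every $A$ there is a 1-generic $G$ with $BC[G]=BC[A*]$ and $G'\equiv_TA\oplus K$.*

*iii. $PEX[A]=PEX[A*]$, and $REC\in PEX[A]$ iff $\emptyset''\le_TA\oplus K$.*

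**Theorem 7.2** *Corollary 5.2 holds with $EX^m$, $EX^*$ or $BC^m$ in place of $EX$.*

**Proof:** An omniscient $EX$-team is omniscient for each of these notions. Conversely, let $REC=\bigcup_iS_i$, where $S_i$ is learnable with oracle $A_i$ under one of them. The sets $\{f:\tilde f\in S_i\}$ cover $REC$, and by Fact 7.1.*i* they witness that the $BC$-team is omniscient. ∎

**Theorem 7.3** *Let $\mathcal I$ be one of $PEX$, $EX$, $EX^m$, $EX^*$, $BC$, $BC^m$. Then $REC\in\mathcal I[A_1{*}|\cdots|A_n{*}]$ iff $\emptyset''\le_TA_i\oplus K$ for some $i$. The same condition characterizes $REC\in PEX[A_1|\cdots|A_n]$.*

**Proof:** The condition is sufficient by Fact 7.1.*iii*, which also reduces the last sentence to the first.

For necessity, the argument of Theorem 7.2 gives $REC\in BC[A_1{*}|\cdots|A_n{*}]$. By Fact 7.1.*ii*, $REC\in BC[G_1|\cdots|G_n]$ for 1-generic sets $G_i$ with $G_i'\equiv_TA_i\oplus K$. No 1-generic set is DNR [DK87], so by Theorem 6.6 some $G_i$ is high. ∎

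## 8 Conclusions and Open Problems

The table shows whether a team can be omniscient when none of its oracles is. The entry marked † is from [FGJ+94]. The others follow from the results above.

| | Common oracle | Private oracles | Private oracles, finitely many queries |
|---|---|---|---|
| $PEX$ | No | No | No |
| $EX$, $EX^m$, $EX^*$ | No† | Yes, in every monotone pattern | No |
| $BC$, $BC^m$ | No | Yes, in every monotone pattern | No |

We leave three questions open.

i. For which $A$ is there a non-high $B$ with $REC\in EX[A|B]$? By Section 6, such an $A$ is high or DNR, and is not low.

ii. Can $REC\in EX[A|B]$ hold with $A,B$ both non-high and recursive in $K$? Can both be of hyperimmune-free degree?

iii. Does $REC\in EX[A|A|B]$ imply $REC\in EX[A|B]$? Does the corresponding implication hold for $BC$?
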